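\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\ts}{\tilde s}
\newcommand{\ep}{\epsilon}
\newcommand{\bl}{\bar\lambda}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sign}{sign}

\title{Semi-Supervised Anomaly Detection with Synthetic Anomalies:\\ Sharp Minimax Rates and Faster Hinge-Loss Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A semi-supervised anomaly detector can be trained to separate normal data from a mixture of known anomalies and uniform synthetic anomalies. For an $\alpha$-H\"older regression function on $[0,1]^d$ and noise exponent $q$, Lau et al.\ proved that ReLU networks trained with the hinge loss have excess risk $n_{\min}^{-\alpha(q+1)/(d+\alpha(q+2))}$ up to logarithms, where $n_{\min}$ is the smallest of the three sample sizes. We improve this theorem without adding assumptions. First, the same training rule on sparser networks lowers the denominator of the exponent by $\min\{\alpha q,1\}$. Second, for $\alpha q\le d$ we determine the minimax excess risk up to constants, jointly in the number of normal samples, the number of known anomalies and the mixture weight. It is the sum of a term with two regimes and a term with three. A ReLU network fitted by a different rule attains this risk with no logarithmic loss. Hinge-loss training attains it in every regime, up to logarithms, when $\alpha q\le1$.
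\end{abstract}

\section{Introduction}

In semi-supervised anomaly detection (AD), one has many normal observations and a few labeled anomalies, and must also recognize anomalies of types not yet seen. Lau, Zhou, Yuan, Chen, Lee and Huo \cite{Lau} cast this task as binary classification. Their anomaly class gives weight $\ts$ to the known anomalies and weight $1-\ts$ to synthetic anomalies drawn uniformly from the domain. Suppose there are $n$ normal samples, $n^-$ known anomalies and $n'$ synthetic ones. Their main result \cite[Theorem 2]{Lau} bounds the excess risk of a ReLU network trained with the hinge loss by
\begin{equation}\label{eq:old}
\Big(\frac{\log^4 n_{\min}}{n_{\min}}\Big)^{\theta_0},\qquad
\theta_0=\frac{\alpha(q+1)}{d+\alpha(q+2)},\qquad n_{\min}=\min\{n,n^-,n'\},
\end{equation}
times a logarithmic confidence factor. They describe this rate as optimal by comparison with a lower bound for ordinary classification. What is the optimal rate in the AD model itself, and can the same training rule reach it?

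Let $\theta_1=\alpha(q+1)/(d+2\alpha)$, which exceeds $\theta_0$ when $q>0$. For $\alpha q\le d$, apart from a degenerate case in which nothing needs to be learned, \textbf{we show that the minimax excess risk is of order}
\begin{equation}\label{eq:Psi}
\Psi=\underbrace{\min\Big\{\Big(\frac1n\Big)^{\theta_0},\Big(\frac1{(1-\ts)n}\Big)^{\theta_1}\Big\}}_{\Psi_+}
+\underbrace{\min\Big\{\ts,\ \Big(\frac{\ts^2}{n^-}\Big)^{\theta_0},\ \Big(\frac{\ts}{(1-\ts)n^-}\Big)^{\theta_1}\Big\}}_{\Psi_-},
\end{equation}
uniformly in $n$, $n^-$ and $\ts\in(0,1)$. Thus $\theta_0$ is the right exponent in the limit $\ts\to1$, where the synthetic anomalies have no weight. For any fixed $\ts$ and $q>0$, the bound \eqref{eq:old} loses a power of the sample size. Our contributions are as follows.
\begin{itemize}
\item \textbf{A faster rate for the same training rule} (Theorem \ref{thm:hinge}). With different hyperparameters, the hinge-loss minimizer converges with exponent
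\[
\theta_2=\frac{\alpha(q+1)}{d+\alpha(q+2)-\min\{\alpha q,1\}},
\]
which exceeds $\theta_0$ for all $\alpha,q>0$. If $\alpha q\le1$, it attains $\Psi$ up to logarithms.
\item \textbf{An upper bound without logarithms} (Theorem \ref{thm:upper}). For all $\alpha$ and $q$, we construct a ReLU network classifier with expected excess risk $O(\Psi)$. The class densities may be discontinuous and unbounded.
\item \textbf{A matching lower bound} (Theorem \ref{thm:lower}). It is proved within the AD model and holds for any number of synthetic anomalies.
\end{itemize}

\section{Related Works}

\paragraph{AD as Classification}
Steinwart, Hush and Scovel \cite{SHS} analyzed density level detection as classification against a reference sample. Zhou et al.\ \cite{Zhou} obtained the exponent $\theta_0$ for neural networks in that unsupervised setting. The semi-supervised model and the weighted empirical risk used below are due to \cite{Lau}. For level sets of a single smooth density, see Rigollet and Vert \cite{RV}.

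\paragraph{Fast Rates}
Both $\theta_0$ and $\theta_1$ come from Audibert and Tsybakov \cite{AT}, who study one i.i.d.\ sample. They obtain $\theta_0$ without a lower bound on the marginal density. They obtain $\theta_1$, by a local polynomial rule, when the density is bounded above and below, and prove it optimal for $\alpha q\le d$. For smoothness at most one, local averaging needs only the lower bound on the density \cite{KK,GKM}. These results do not give the dependence on two sample sizes and a mixture weight in \eqref{eq:Psi}. For hinge-loss networks under H\"older and noise conditions alone, the best exponent we know of is $\theta_0$ \cite{KOK,ZSZ}.

\paragraph{Techniques}
Refining a partition only near the decision boundary is the idea behind dyadic decision trees \cite{SN,BCDD}. Those papers and \cite{BS} obtain improved rates from geometric assumptions on the boundary. Here the geometry is deduced from the noise condition. For $\alpha\le1$ this is a familiar counting step (see, e.g., \cite{PR}). For $\alpha>1$ we use a variation estimate in the spirit of a lemma of Colombini, Jannelli and Spagnolo \cite{CJS}. Our second estimator selects among candidates by pairwise tests, as in \cite{DL,Birge,Baraud}, and in one regime it is the sieve method of \cite{AT}. The lower bound uses Assouad's method \cite{Tsy}.

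\section{Formulating the Problem}

\subsection{Background: The Classification Model}

Let $\X=[0,1]^d$ with Lebesgue measure $\mu$, and let $s,\ts\in(0,1)$ be given weights. We observe three independent samples. Sample $k$ consists of $n_k\ge1$ i.i.d.\ points $X_{k,i}$ from $P_k$, and has label $y_k$ and weight $a_k$:
\begin{center}
\begin{tabular}{clllrl}
\toprule
$k$ & Sample & Law $P_k$ & $n_k$ & $y_k$ & $a_k$\\
\midrule
1 & normal data & $h_1\,d\mu$ & $n$ & $1$ & $s$\\
2 & known anomalies & $h_-\,d\mu$ & $n^-$ & $-1$ & $(1-s)\ts$\\
3 & synthetic anomalies & $\mu$ & $n'$ & $-1$ & $\lambda:=(1-s)(1-\ts)$\\
\bottomrule
\end{tabular}
\end{center}
The densities $h_1$ and $h_-$ are unknown. The joint law of $(X,Y)$ and its empirical version act on functions $F(x,y)$ by
\[
PF=\sum_{k=1}^3a_k\int F(x,y_k)\,dP_k(x),\qquad
\widehat PF=\sum_{k=1}^3\frac{a_k}{n_k}\sum_{i=1}^{n_k}F(X_{k,i},y_k).
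\]
The marginal law of $X$ is $P_X=\sum_ka_kP_k$, and the regression function is
\[
f_P=\frac{sh_1-a_2h_--\lambda}{sh_1+a_2h_-+\lambda}.
\]
The Bayes classifier is $f_c=\sign f_P$, with $\sign 0=1$. The excess misclassification risk of $\sign f$ is
\[
\cE(f)=\int|f_P|\,\one\{\sign f\ne f_c\}\,dP_X .
\]

Let $\alpha,r>0$ and $m=\lceil\alpha\rceil-1$. The H\"older ball $\Sigma$ consists of the $f\in C^m(\X)$ whose partial derivatives of order at most $m$ are bounded by $r$, and whose partial derivatives of order $m$ are $(\alpha-m)$-H\"older with constant $r$.

\begin{definition}
Given $q\ge0$ and $c_0>0$, let $\cP$ be the set of laws $P$ of the above form such that $f_P\in\Sigma$ and the Tsybakov noise condition holds:
\begin{equation}\label{eq:noise}
P_X\{|f_P|\le t\}\le c_0t^q\qquad\text{for all }t>0.
\end{equation}
\end{definition}

These are the assumptions of \cite[Theorem 2]{Lau}. Throughout, $c$, $C$ and the constants implicit in $\lesssim$ and $\asymp$ are positive and depend only on $\alpha,q,d,r,c_0,s$. \textbf{They never depend on $\ts$ or on the sample sizes.}

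\subsection{Two Features of the Model}

The first feature is that the synthetic anomalies put a floor under the marginal density:
\begin{equation}\label{eq:floor}
P_X\ge\lambda\mu .
\end{equation}
The noise condition therefore controls the \emph{volume} of the region where $f_P$ is small. The second is that the known anomalies have total mass $a_2$, however they are distributed. This limits the harm done by a small value of $n^-$. Neither feature is reflected in \eqref{eq:old}.

The floor also makes part of the parameter range trivial. The following is a version of \cite[Proposition 3.4]{AT}, proved in Appendix \ref{app:prop}.

\begin{proposition}\label{prop:trivial}
If $q\min\{\alpha,1\}>1$, the constant classifier $\sign(2s-1)$ has zero excess risk for every $P\in\cP$.
\end{proposition}

\section{Estimators and Theoretical Guarantees}

\subsection{Overview and Notation}

Both estimators work at an integer resolution $J\ge1$. We write
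\[
\ell=2^{-J},\qquad \ep=\ell^\alpha,\qquad \bl=\max\{\lambda,\ep^q\}.
\]
For $z>0$, let $J(z)$ be the least $J\ge1$ with $\ep^{q+1}\le z$. If $z\le2$, this choice gives $\ep^{q+1}\asymp z$ and $J\lesssim\log(4/z)$.

A cube of level $j$ is a closed dyadic subcube of $\X$ with side $2^{-j}$. For a cube $I$, let $I^+$ be the set of points of $\X$ within distance $\ell$ of $I$ in the maximum norm. We write $\|\cdot\|_U$ for the supremum norm on $U$.

Let $\Pi$ be the set of polynomials of degree at most $m$ whose coefficients in the monomial basis have absolute sum at most $B$. We fix $A,B\ge2$, depending only on $\alpha,d,r$, so that the following holds. For $f\in\Sigma$ and $I$ of level $J$, the Taylor polynomial $T_If$ of degree $m$ at the center of $I$ satisfies
\begin{equation}\label{eq:taylor}
T_If\in\Pi,\qquad \|f-T_If\|_{I^+}\le(A-1)\ep .
\end{equation}

\begin{definition}
Let $\mathcal F(L,v)$ be the class of feedforward networks with activation $\sigma(t)=\max\{t,0\}$, $L$ hidden layers, width at most $v$, and at most $v$ nonzero parameters, all in $[-1,1]$. Let $\sigma_\tau(t)=\max\{-1,\min\{1,t/\tau\}\}$. Our hypothesis space is
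\[
\cH(J,v)=\{\sigma_\tau\circ F:\ F\in\mathcal F(L_J,v)\},\qquad\tau=\ell\ep/B,
\]
where the depth $L_J\lesssim J$ is given by Lemma \ref{lem:net}.
\end{definition}

This is the hypothesis space of \cite{Lau} with other hyperparameters.\footnote{The definition in \cite{Lau} is written with a linear span. The proof there uses that the class is $[-1,1]$-valued and has finite covering numbers, so we read it without the span.}

\subsection{Hinge-Loss Training with Sparser Networks}

Put $\gamma=1/\max\{1,\alpha q\}$ and
\begin{equation}\label{eq:N}
N_J=\ell^{-d}\min\big\{1,\ J^3(\ep^q/\lambda)^\gamma\big\}.
\end{equation}
Let $\phi(t)=\max\{0,1-t\}$, and let $C_*$ be the constant in Lemma \ref{lem:approx}. As in \cite{Lau}, we minimize the weighted empirical hinge risk:
\[
f_{\rm ERM}\in\operatorname*{arg\,min}_{f\in\cH(J,C_*N_J)}\widehat P\big[\phi(yf(x))\big].
\]
A minimizer exists because the parameter set is compact.

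\begin{theorem}\label{thm:hinge}
Let $\alpha>0$, $q\ge0$, $P\in\cP$ and $0<\delta<1$.
\begin{enumerate}
\item[(a)] Let $n_{\min}\ge3$. With probability at least $1-\delta$, the minimizer at resolution $J(\Phi)$ satisfies
\[
\cE(f_{\rm ERM})\le C\log(e/\delta)\,\Phi,\qquad\text{where }\ \Phi=\Big(\frac{\log^5n_{\min}}{(1-\ts)\,n_{\min}}\Big)^{\theta_2}.
\]
\item[(b)] Let $\alpha q\le1$ and $n'\ge(1-\ts)n$. With probability at least $1-\delta$, the minimizer at resolution $J(\Psi)$ satisfies
\[
\cE(f_{\rm ERM})\le C\log(e/\delta)\,\Psi\log^5(4/\Psi).
\]
\end{enumerate}
\end{theorem}

\paragraph{Proof Sketch of Theorem \ref{thm:hinge}}
The networks of \cite{Lau} approximate $f_P$ to accuracy $\ep$ everywhere, using about $\ell^{-d}$ parameters. A classifier needs this accuracy only on cubes where $f_P$ has a zero. For $\alpha>1$, such a cube need not lie in the region $\{|f_P|\lesssim\ep\}$, so the noise condition does not count these cubes directly. We count them through the total variation of $\log(|f_P|+\ep)$. Together with \eqref{eq:floor}, this shows that $O(N_J)$ parameters suffice. Their unknown locations cost only logarithmic factors in the entropy. Appendix \ref{app:hinge} contains the proof.

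\subsection{Attaining the Rate at Every Smoothness}

The second estimator assembles a network from local polynomials. Given $p_I\in\Pi$ for each cube $I$ of level $J$, Lemma \ref{lem:net} constructs a function $\mathrm{Net}(p_I)_I\in\cH(J,C\ell^{-d})$. It takes the value $y\in\{\pm1\}$ at $x$ whenever $yp_I(x)\ge2\ep$ for all $I$ with $x\in I^+$.

\begin{definition}\label{def:est}
Take $J=J(\Psi)$ and define $\hat f$ as follows, breaking ties in a fixed order.
\begin{enumerate}
\item[(i)] If $\lambda\le\ep^q$, fix a smallest $\ep$-net $\Sigma_\ep\subset\Sigma$ for $\|\cdot\|_\X$. Let $\hat f$ minimize the weighted empirical hinge risk over $\{\mathrm{Net}(T_If)_I:f\in\Sigma_\ep\}$.
\item[(ii)] If $\lambda>\ep^q$, fix for each cube $I$ of level $J$ a maximal $\ep$-separated set $\mathcal G_I\subset\Pi$ for $\|\cdot\|_{I^+}$. For $g,g'\in\mathcal G_I$, put
\[
F_{g,g'}(x,y)=\Big(y-\frac{g(x)+g'(x)}2\Big)\sign\big(g'(x)-g(x)\big)\,\one\{x\in I^+,\ |g(x)-g'(x)|>4A\ep\}.
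\]
Let $\hat g_I$ minimize $\max_{g'\in\mathcal G_I}\widehat PF_{g,g'}$ over $g\in\mathcal G_I$, and set $\hat f=\mathrm{Net}(\hat g_I)_I$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:upper}
Let $\alpha>0$, $q\ge0$ and $n'\ge(1-\ts)n$. Then $\sup_{P\in\cP}\E\,\cE(\hat f)\le C\Psi$.
\end{theorem}

For smaller $n'$, Theorems \ref{thm:hinge}(b) and \ref{thm:upper} hold, with the same proofs, after replacing $n$ by $n'/(1-\ts)$ in $\Psi$.

\paragraph{Proof Sketch of Theorem \ref{thm:upper}}
The test $F_{g,g'}$ ignores points where the two candidates nearly agree. As a result, the Taylor remainder cannot outweigh the signal, even where the density is very large. The error on a cube is then controlled by three separate fluctuations, one for each sample. We bound each by an exponential tail, a second moment or a first moment. For the known anomalies, these choices produce the three terms of $\Psi_-$. See Appendix \ref{app:upper}.

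\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
Suppose that $q\min\{\alpha,1\}\le1$ and $\alpha q\le d$, and that $r$ and $c_0$ exceed a constant depending only on $\alpha,q,d,s$. Then for all $n,n^-,n'\ge1$ and $\ts\in(0,1)$,
\[
\inf_{\tilde f}\ \sup_{P\in\cP}\ \E\,\cE(\tilde f)\ge c\Psi ,
\]
where the infimum is over all estimators based on the three samples.
\end{theorem}

Some condition on $r$ and $c_0$ is needed, since otherwise $\cP$ can be empty. If $\alpha\le d$, the first inequality on $q$ implies the second. Hence Proposition \ref{prop:trivial} and Theorems \ref{thm:upper} and \ref{thm:lower} give the minimax rate for \textbf{every $\alpha\le d$ and every $q\ge0$}.

\paragraph{Proof Sketch of Theorem \ref{thm:lower}}
We put bumps of height about $\ep$ in a region of probability about $\ep^q$. To obtain $\Psi_+$ we vary only $h_1$. To obtain $\Psi_-$ we vary only $h_-$, and we concentrate known anomalies in that region so that their sampling noise hides the bumps. See Appendix \ref{app:lower}.

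\section{Discussion}

\paragraph{How many known anomalies are needed?}
Let $\ts\le1/2$ and $q>0$, in the range of Theorem \ref{thm:lower}. Comparing the terms in \eqref{eq:Psi} gives
\[
\Psi_-\asymp
\begin{cases}
\ts, & n^-\le\ts^{-(d-\alpha q)/(\alpha(q+1))},\\
(\ts/n^-)^{\theta_1}, & n^-\ge\ts^{-(d+2\alpha-\alpha q)/(\alpha q)},\\
(\ts^2/n^-)^{\theta_0}, & \text{in between.}
\end{cases}
\]
Below the first threshold, further known anomalies improve the worst-case risk by at most a constant factor.

\paragraph{What happens when the anomalies are pooled?}
Take $n'=n+n^-$, as recommended in \cite{Lau}, and give all anomalies equal weight, so that $\ts=n^-/(n^-+n')$. Then $\Psi\lesssim n^{-\theta_1}$ for every $n^-$, whereas \eqref{eq:old} does not tend to zero if $n^-$ stays bounded. Note that $\ts$ is part of the definition of the risk, so changing it also changes the target.

\paragraph{The AD error}
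By \eqref{eq:noise} and \eqref{eq:floor}, $\mu\{\sign f\ne f_c\}\le\lambda^{-1}(c_0t^q+\cE(f)/t)$ for all $t>0$. For fixed $\ts$, Theorem \ref{thm:upper} with $t=\Psi^{1/(q+1)}$ therefore bounds the expected misclassified volume by $O(n_{\min}^{-\alpha q/(d+2\alpha)})$. The corresponding exponent in \cite{Lau} is $\alpha q/(d+\alpha(q+2))$.

\paragraph{Limitations and Extensions}
For $\alpha q>1$ we have $\theta_0<\theta_2<\theta_1$, and we have not determined whether hinge-loss minimization over a full sparse network class can do better than $\theta_2$. We prove no lower bound for $\alpha q>d$. As in \cite{Lau}, the hyperparameters depend on the parameters of $\cP$, and we do not address the cost of optimization.

\section{Conclusion}
Uniform synthetic anomalies turn the noise condition into a bound on the size of the decision boundary. Sparser networks then suffice, and hinge-loss training converges polynomially faster than was known. The rate \eqref{eq:Psi} shows how the normal sample, the known anomalies and their weight each limit the attainable accuracy.

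\appendix
\section*{Appendix}

\section{Preliminaries}

\subsection{Results Used from the Literature}
Besides the inequalities of Hoeffding and Bernstein, we use the following facts.
\begin{enumerate}
\item[(F1)] For each $j\ge1$ there is a ReLU network with $j+4$ hidden layers, width $6$ and parameters in $[-1,1]$ that maps $[0,1]^2$ into $[0,1]$ and approximates $(x,x')\mapsto xx'$ within $2^{-j}$ \cite[Lemma A.2]{SH}.
\item[(F2)] The class $\mathcal F(L,v)$ has a $t$-net for $\|\cdot\|_\X$ of log-cardinality at most $(v+1)\log(2t^{-1}(L+1)V^2)$, where $V=2(d+1)(v+1)^L$ \cite[Lemma 5]{SH}.
\item[(F3)] For $0<t\le1$, the ball $\Sigma$ has a $t$-net for $\|\cdot\|_\X$ of log-cardinality at most $Ct^{-d/\alpha}$ \cite[Theorem 2.7.1]{VW}.
\item[(F4)] Let $\mathcal G$ be a finite class of functions with envelope $G$, whose subgraphs have VC dimension at most $V$. If $\widehat Q$ is the empirical measure of $N$ i.i.d.\ draws from $Q$, then $\E\max_{g\in\mathcal G}|(\widehat Q-Q)g|^2\le C_V\,QG^2/N$ \cite[Theorems 2.6.7 and 2.14.1]{VW}.
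\item[(F5)] The two error probabilities of any test between $Q$ and $Q'$ sum to at least $\frac12e^{-\mathrm{KL}(Q,Q')}$. The divergence $\mathrm{KL}$ is additive over independent observations and is at most $\chi^2$ \cite[Section 2.4]{Tsy}.
\end{enumerate}

\subsection{Proof of Proposition \ref{prop:trivial}}\label{app:prop}
Suppose $f_P$ takes both signs. Then there are $t_0>0$, a ball $U\subset\X$ and a translate $U+e\subset\X$ with $f_P>t_0$ on $U$ and $f_P<-t_0$ on $U+e$. The function $f_P$ is H\"older of order $\alpha'=\min\{\alpha,1\}$. So for $t<t_0$, each line through $U$ in direction $e$ meets $\{|f_P|\le t\}$ in a set of length at least $ct^{1/\alpha'}$. By Fubini's theorem and \eqref{eq:floor}, $\liminf_{t\to0}t^{-1/\alpha'}P_X\{|f_P|\le t\}>0$. This contradicts \eqref{eq:noise}, because $q>1/\alpha'$.

Hence $f_P$ does not change sign, and $P_X\{f_P=0\}=0$ by \eqref{eq:noise}. Its sign is that of $\int f_P\,dP_X=2s-1$. \qed

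\subsection{Concentration and Choice of Resolution}
Write $\widehat P-P=D_1+D_2+D_3$, where
\[
D_kF=\frac{a_k}{n_k}\sum_{i=1}^{n_k}\big(F(X_{k,i},y_k)-\E F(X_{k,i},y_k)\big).
\]

\begin{lemma}\label{lem:bern}
Let $K,z>0$. If $|F|\le K$ and $PF^2\le Kz/\ep$, then $\Pr(|D_kF|>z)\le2\exp(-n_k\ep z/(4Ka_k))$.
\end{lemma}
\begin{proof}
The independent summands of $D_kF$ are bounded by $2Ka_k/n_k$. Their variances sum to at most $(a_k/n_k)PF^2$. Apply Bernstein's inequality and use $\ep\le1$.
\end{proof}

The estimation error of a class with entropy $H$ will be measured by
\[
\Gamma(H)=\sum_{k=1}^3\min\Big\{a_k,\ a_k\sqrt{\frac H{n_k}},\ \frac{a_kH}{n_k\ep}\Big\}.
\]
This function is nondecreasing, and $\Gamma(uH)\le u\Gamma(H)$ for $u\ge1$.

\begin{lemma}\label{lem:tune}
Let $J=J(\Psi)$ and $n'\ge(1-\ts)n$. Each $k\in\{1,2,3\}$ satisfies at least one of
\[
\text{\rm(A)}\ \ \frac{a_k}{n_k}\lesssim\bl\ep^2\ell^d,\qquad
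\text{\rm(B)}\ \ \frac{a_k^2}{n_k}\lesssim\bl\ep^{q+2}\ell^d,\qquad
\text{\rm(C)}\ \ a_k\lesssim\ep^{q+1}.
\]
Consequently $\Gamma(\ell^{-d}\ep^q/\bl)\lesssim\ep^{q+1}\le\Psi$.
\end{lemma}
\begin{proof}
Since $\Psi\le2$, we have $\Psi_\pm\lesssim\ep^{q+1}$. Also
\[
\ep^{(q+1)/\theta_0}=\ep^{q+2}\ell^d,\qquad\ep^{(q+1)/\theta_1}=\ep^2\ell^d .
\]
The bound on $\Psi_+$ therefore gives $1/n\lesssim\ep^{q+2}\ell^d$ or $1/n\lesssim\lambda\ep^2\ell^d$. Both $a_1/n_1$ and $a_3/n_3$ are at most $1/n$, so (A) holds for $k=1,3$.

For $k=2$, consider which term attains the minimum in $\Psi_-$. The first gives (C) and the third gives (A). The second gives $a_2^2/n_2\lesssim\ep^{q+2}\ell^d$. This implies (B) if $\ts\le1/2$, since then $\bl\asymp1$. It implies (A) if $\ts>1/2$, since then $a_2\asymp1$.

Finally, at $H=\ell^{-d}\ep^q/\bl$, conditions (C), (B) and (A) bound the first, second and third entry of the minimum in $\Gamma$, respectively, by $C\ep^{q+1}$.
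\end{proof}

\section{Proof of Theorem \ref{thm:hinge}}\label{app:hinge}

For $f:\X\to[-1,1]$, let $F_f(x,y)=\phi(yf(x))-\phi(yf_c(x))=y(f_c(x)-f(x))$. The excess hinge risk is
\begin{equation}\label{eq:hinge}
\cE_\phi(f):=PF_f=\int|f_c-f|\,|f_P|\,dP_X\ \ge\ \cE(f).
\end{equation}

\subsection{Counting Cubes that Meet the Zero Set}

\begin{lemma}\label{lem:count}
Let $f\in\Sigma$ and $j\ge0$. The number $\nu_j$ of cubes of level $j$ containing a zero of $f$ satisfies
\[
\nu_j\le C(j+1)\,2^{j(d-1)}\Big(1+\sum_{i=0}^j2^i\mu\{|f|\le C2^{-i\alpha}\}\Big).
\]
\end{lemma}
\begin{proof}
Put $t=2^{-j}$. At most $t^{-d}\mu\{|f|\le Ct^\alpha\}$ cubes of level $j$ satisfy $\|f\|_I\le Ct^\alpha$. The term $i=j$ accounts for them. If $\alpha\le1$, every cube containing a zero is of this kind. Assume from now on that $\alpha>1$.

\emph{Step 1: reduction to an integral.} Let $I$ contain a zero $x_0$, and let $p$ be the Taylor polynomial of degree $m$ at $x_0$. Then $\|f-p\|_I\lesssim t^\alpha$ and $\|\nabla f-\nabla p\|_I\lesssim t^{\alpha-1}$. Since $p(x_0)=0$, equivalence of norms on polynomials gives $\|p\|_I\lesssim t\|\nabla p\|_I\lesssim t^{1-d}\int_I|\nabla p|\,d\mu$. Hence, for a constant $C_1\ge1$,
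\[
\|f\|_I\le C_1t^\alpha+C_1t^{1-d}\int_I|\nabla f|\,d\mu .
\]
If $\|f\|_I>2C_1t^\alpha$, it follows that
\[
\int_I\frac{|\nabla f|}{|f|+t^\alpha}\,d\mu\ge\frac1{2\|f\|_I}\int_I|\nabla f|\,d\mu\ge\frac{t^{d-1}}{4C_1}.
\]
So it suffices to prove
\begin{equation}\label{eq:tv}
\int_\X\frac{|\nabla f|}{|f|+t^\alpha}\,d\mu\lesssim(j+1)\Big(1+\sum_{i=0}^{j}2^i\mu\{|f|\le(1+r)2^{-i\alpha}\}\Big).
\end{equation}

\emph{Step 2: a bound on each line.} Let $\varphi:[0,1]\to[-r,r]$ be the restriction of $f$ to a line parallel to a coordinate axis. Call a closed dyadic interval $U$ \emph{flat} if each of $\varphi',\dots,\varphi^{(m)}$ vanishes somewhere in $U$. On a flat interval $|\varphi^{(m)}|\le r|U|^{\alpha-m}$, and repeated integration gives $|\varphi'|\le r|U|^{\alpha-1}$.

Starting from $[0,1]$, bisect $U$ whenever it is flat, $|U|>t$ and $\min_U|\varphi|\le|U|^\alpha$. On a bisected interval $|\varphi|\le(1+r)|U|^\alpha$. The number of final intervals is one more than the number of bisections, so it is at most
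\[
1+\sum_{i<j}2^i\,\big|\{|\varphi|\le(1+r)2^{-i\alpha}\}\big| .
\]
We claim that $\int_U|\varphi'|/(|\varphi|+t^\alpha)\lesssim j+1$ on each final interval $U$.
\begin{itemize}
\item If $U$ is flat, then $|U|=t$ or $\min_U|\varphi|>|U|^\alpha$. The denominator is at least $|U|^\alpha$, so the integral is at most $r$.
\item If $U$ is not flat, some $\varphi^{(k)}$ with $1\le k\le m$ has no zero in $U$. By Rolle's theorem, $\varphi'$ has at most $m-1$ zeros there. Thus $U$ splits into at most $m$ intervals on which $\varphi$ is monotone. Each contributes at most $\int_{-r}^r(|u|+t^\alpha)^{-1}du\lesssim j+1$.
\end{itemize}
Integrating over parallel lines and summing over the $d$ directions proves \eqref{eq:tv}.
\end{proof}

\subsection{Bounding the Approximation Error}

The measure $P_X$ may concentrate near the faces of the cubes. We therefore need a network construction that is valid at every point.

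\begin{lemma}\label{lem:net}
There is an integer $L_J\lesssim J$, depending only on $J,\alpha,d,r$, with the following property. Let $I_1,\dots,I_M$ be dyadic cubes covering $\X$, and let $p_1,\dots,p_M\in\Pi$. There is $f\in\cH(J,C(M+J))$ such that, for all $x\in\X$ and $y\in\{\pm1\}$,
\[
yp_i(x)\ge2\ep\ \text{ for all $i$ with }x\in I_i^+\qquad\Longrightarrow\qquad f(x)=y .
\]
\end{lemma}
\begin{proof}
Compose the networks in (F1), with accuracy $2^{-j}\le\ep/(B(m+1))$ and $j\lesssim J$. This gives a subnetwork of depth $O(J)$ with $O(J)$ parameters in $[-1,1]$. Its last layer holds the coordinates of $x$ and, for every monomial of degree at most $m$, a value in $[0,1]$ within $\ep/B$ of that monomial. (Nonnegative values pass unchanged through ReLU units.) Let $\tilde p_i$ be $p_i$ with the monomials replaced by these values. Then $|\tilde p_i-p_i|\le\ep$ and $|\tilde p_i|\le B$.

For $I_i=\prod_k[u_k,u_k']$, put $\Delta_i(x)=\sum_k[\sigma(u_k-x_k)+\sigma(x_k-u_k')]$. This function is zero on $I_i$ and exceeds $\ell$ outside $I_i^+$. Two more hidden layers, with $O(M)$ parameters in $[-1,1]$, compute
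\[
F=\sum_{i=1}^M\Big[\sigma\Big(\frac\ell B\tilde p_i-\Delta_i\Big)-\sigma\Big(-\frac\ell B\tilde p_i-\Delta_i\Big)\Big].
\]
The $i$th summand equals $\ell\tilde p_i/B$ on $I_i$ and vanishes outside $I_i^+$. Wherever it is nonzero, it has the sign of $\tilde p_i$. Under the hypothesis, every summand of $yF(x)$ is therefore nonnegative, and one of them is at least $\ell\ep/B=\tau$. Take $f=\sigma_\tau\circ F$.
\end{proof}

\begin{lemma}\label{lem:approx}
There is a constant $C_*$ such that, for all $J\ge1$ and $P\in\cP$, some $f\in\cH(J,C_*N_J)$ satisfies $\cE_\phi(f)\lesssim\ep^{q+1}$.
\end{lemma}
\begin{proof}
Starting from $\X$, split a cube $I$ into its $2^d$ children whenever its level is less than $J$ and $I^+$ contains a zero of $f_P$. To a final cube of level $J$, assign $T_If_P$. For any other final cube, $f_c$ is constant on $I^+$, and we assign twice that constant. By \eqref{eq:taylor}, the function $f$ from Lemma \ref{lem:net} equals $f_c$ wherever $|f_P|\ge(A+2)\ep$. Hence $\cE_\phi(f)\le2c_0((A+2)\ep)^{q+1}$.

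It remains to bound the number $M$ of final cubes. Clearly $M\le\ell^{-d}$. A cube that is split touches a cube of the same level containing a zero, so $M\le1+6^d\sum_{j<J}\nu_j$. We have $\gamma\le1$ and $\alpha q\gamma\le1$. Thus \eqref{eq:noise} and \eqref{eq:floor} give, for $i\le J$,
\[
2^i\mu\{|f_P|\le C2^{-i\alpha}\}\lesssim2^i\min\Big\{1,\frac{2^{-i\alpha q}}\lambda\Big\}\le\frac{2^{i(1-\alpha q\gamma)}}{\lambda^\gamma}\le\ell^{-1}\Big(\frac{\ep^q}\lambda\Big)^\gamma .
\]
The last expression is at least $1$. Lemma \ref{lem:count} now yields $M\lesssim J^3\ell^{-d}(\ep^q/\lambda)^\gamma$, so $M\lesssim N_J$. Also $N_J\ge\min\{2^J,J^3\}\ge J$. Therefore $M+J\lesssim N_J$.
\end{proof}

\subsection{Bounding the Estimation Error}

The next lemma is the usual covering argument, with each sample treated separately.

\begin{lemma}\label{lem:oracle}
Let $P\in\cP$ and $H\ge1$. Let $\cH$ be a class of $[-1,1]$-valued functions that has an $\ep^{q+1}$-net for $\|\cdot\|_\X$ of size at most $e^H$. With probability at least $1-\delta$, every minimizer $\bar f$ of the weighted empirical hinge risk over $\cH$ satisfies
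\[
\cE(\bar f)\le3\inf_{f\in\cH}\cE_\phi(f)+C\ep^{q+1}+C\log(e/\delta)\,\Gamma(H).
\]
\end{lemma}
\begin{proof}
By clipping, we may assume that the net is $[-1,1]$-valued. Put $H'=H+\log(6/\delta)\le3H\log(e/\delta)$. For $f$ in the net we have $|F_f|\le2$. Splitting the domain according to whether $|f_P|\le\ep$ gives
\[
PF_f^2\le2\int|f_c-f|\,dP_X\le4c_0\ep^q+2\cE_\phi(f)/\ep .
\]
For each $k$, each of the bounds
\[
|D_kF_f|\le4a_k,\qquad|D_kF_f|\le Ca_k\sqrt{\frac{H'}{n_k}},\qquad|D_kF_f|\le\frac{\cE_\phi(f)}6+\ep^{q+1}+\frac{Ca_kH'}{n_k\ep}
\]
fails with probability at most $2e^{-H'}$. The first always holds, the second is Hoeffding's inequality, and the third is Lemma \ref{lem:bern} with $K=12+4c_0$.

For each $k$, use the bound corresponding to the smallest entry in $\Gamma(H')$. Take a union bound over $k$ and the net, and then approximate each element of $\cH$ by the net. With probability at least $1-\delta$,
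\[
|(\widehat P-P)F_f|\le\tfrac12\cE_\phi(f)+C\ep^{q+1}+C\Gamma(H')\qquad\text{for all }f\in\cH .
\]
The claim follows from $\widehat PF_{\bar f}\le\widehat PF_f$ and \eqref{eq:hinge}.
\end{proof}

\subsection{Combining the Bounds}

The map $\sigma_\tau$ is $\tau^{-1}$-Lipschitz. By (F2) with $t=\tau\ep^{q+1}$, Lemma \ref{lem:oracle} applies to $\cH(J,C_*N_J)$ with $H\lesssim J^2N_J$. Together with Lemma \ref{lem:approx}, this gives, with probability at least $1-\delta$,
\begin{equation}\label{eq:master}
\cE(f_{\rm ERM})\lesssim\log(e/\delta)\big(\ep^{q+1}+\Gamma(J^2N_J)\big).
\end{equation}

For (a), we may assume $\Phi\le1$, since $\cE\le1$. Then $\ep^{q+1}\asymp\Phi$ and $J\lesssim\log n_{\min}$. Using the third entry of each minimum in $\Gamma$, and $\alpha q\gamma=\min\{\alpha q,1\}$, we get
\[
\Gamma(J^2N_J)\le\frac{J^5}{\lambda n_{\min}}\,\ell^{-d-\alpha+\min\{\alpha q,1\}}
\lesssim\Phi^{1/\theta_2}\,\ell^{-d-\alpha+\min\{\alpha q,1\}}\asymp\ell^{\alpha(q+1)}\le\Phi .
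\]

For (b), we have $\gamma=1$, so $J^2N_J\le J^5\ell^{-d}\ep^q/\bl$. Lemma \ref{lem:tune} gives $\Gamma(J^2N_J)\lesssim J^5\Psi$, and $J\lesssim\log(4/\Psi)$.

Substituting these bounds into \eqref{eq:master} proves the theorem. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Suppose first that $\lambda\le\ep^q$, so that $\bl=\ep^q$. By (F3), the class in Definition \ref{def:est}(i) has log-cardinality $O(\ell^{-d})$. By \eqref{eq:taylor} and Lemma \ref{lem:net}, one of its members equals $f_c$ wherever $|f_P|\ge(A+2)\ep$, and so has excess hinge risk $O(\ep^{q+1})$. Lemmas \ref{lem:tune} and \ref{lem:oracle} give $\cE(\hat f)\lesssim\log(e/\delta)\Psi$ with probability at least $1-\delta$. Integrating over $\delta$ proves the claim.

In the rest of this section $\lambda>\ep^q$, so that $\bl=\lambda$. Put $\eta=\lambda\ep\ell^d$.

\subsection{The Error on One Cube}

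Fix a cube $I$ of level $J$. By \eqref{eq:taylor} and the maximality of $\mathcal G_I$, there is a nonrandom $g^*\in\mathcal G_I$ with $\|g^*-f_P\|_{I^+}\le A\ep$. For $g\in\mathcal G_I$, define
\[
\Lambda(g)=\int_{I^+}|g-g^*|\,\one\{|g-g^*|>4A\ep\}\,dP_X .
\]
Writing $f_P-(g+g^*)/2=(f_P-g^*)+(g^*-g)/2$, we obtain
\begin{equation}\label{eq:moments}
PF_{g,g^*}\ge\frac{\Lambda(g)}4,\qquad|F_{g,g^*}|\le(1+B)\one_{I^+},\qquad PF_{g,g^*}^2\le\frac{(1+B)^2\Lambda(g)}{4A\ep}.
\end{equation}
The set $I^+$ is a box with sides between $\ell$ and $3\ell$. Equivalence of norms on polynomials and \eqref{eq:floor} give
\begin{equation}\label{eq:sup}
\|g-g^*\|_{I^+}\lesssim\ell^{-d}\int_{I^+}|g-g^*|\,d\mu\lesssim\ep\big(1+\Lambda(g)/\eta\big).
\end{equation}

Define
\[
Z_{k,I}=\max_{g\in\mathcal G_I}\big(|D_kF_{g,g^*}|-\Lambda(g)/24\big),\qquad Z_I=Z_{1,I}+Z_{2,I}+Z_{3,I}.
\]
Taking $g=g^*$ shows that $Z_{k,I}\ge0$. By \eqref{eq:moments}, $\widehat PF_{g,g^*}\ge\Lambda(g)/8-Z_I$ for every $g$. Since $F_{g^*,g}=-F_{g,g^*}$, the definition of $\hat g_I$ yields
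\[
\Lambda(\hat g_I)/8-Z_I\le\widehat PF_{\hat g_I,g^*}\le\max_g\widehat PF_{\hat g_I,g}\le\max_g\widehat PF_{g^*,g}\le Z_I .
\]
Therefore
\begin{equation}\label{eq:local}
\Lambda(\hat g_I)\le48\max_kZ_{k,I}.
\end{equation}

\subsection{Error Decomposition}

Let $E_I=\{x\in I^+:|f_P(x)|>8A\ep,\ f_c(x)\hat g_I(x)<2\ep\}$. By Lemma \ref{lem:net}, every misclassified point with $|f_P|>8A\ep$ lies in some $E_I$. On $E_I$ we have
\[
|\hat g_I-g^*|\ge|f_P|-(A+2)\ep\ge|f_P|/2>4A\ep .
\]
Hence $\int_{E_I}|f_P|\,dP_X\le2\Lambda(\hat g_I)$, and $|f_P|\le2\|\hat g_I-g^*\|_{I^+}$ on $E_I$. Apply \eqref{eq:sup} and \eqref{eq:local} with the index $k$ that attains the maximum. For a constant $C_2$, this gives
\begin{equation}\label{eq:decomp}
\cE(\hat f)\le c_0(8A\ep)^{q+1}+\sum_{k=1}^3\sum_Ie_{k,I},
\end{equation}
where
\[
e_{k,I}=\min\Big\{96Z_{k,I},\ \int_{I^+}|f_P|\,\one\{|f_P|\le C_2\ep(1+Z_{k,I}/\eta)\}\,dP_X\Big\}.
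\]

\subsection{Bounding the Contribution of Each Sample}

We show that $\sum_I\E e_{k,I}\lesssim\ep^{q+1}$ in each case of Lemma \ref{lem:tune}. We use repeatedly that a point lies in at most $4^d$ of the sets $I^+$.

\paragraph{Case (A).}
Here $n_k\ep/a_k\ge c/\eta$. By \eqref{eq:moments}, Lemma \ref{lem:bern} applies to $F_{g,g^*}$ with $z=\Lambda(g)/24+t\eta$ and $K=3(1+B)^2$. Thus, for $t>0$,
\[
\Pr(Z_{k,I}>t\eta)\le2e^{-ct}\sum_{g\in\mathcal G_I}e^{-c\Lambda(g)/\eta}.
\]
The set $\mathcal G_I$ is $\ep$-separated in a normed space of dimension $D=\binom{m+d}d$. By \eqref{eq:sup} and a comparison of volumes, at most $C(1+j)^D$ of its elements satisfy $\Lambda(g)\le j\eta$. So the last sum is bounded by a constant. The second entry of $e_{k,I}$, Fubini's theorem and \eqref{eq:noise} now give, as in \cite[Lemma 3.1]{AT},
\[
\sum_I\E e_{k,I}\lesssim\int|f_P|e^{-c|f_P|/\ep}\,dP_X\le c_0\sum_{j\ge1}(j\ep)^{q+1}e^{-c(j-1)}\lesssim\ep^{q+1}.
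\]

\paragraph{Case (B).}
Use the second entry of $e_{k,I}$ if $Z_{k,I}\le\eta$, and the first otherwise. Then
\[
e_{k,I}\le\int_{I^+}|f_P|\,\one\{|f_P|\le2C_2\ep\}\,dP_X+96Z_{k,I}^2/\eta .
\]
The subgraph of $F_{g,g^*}(\cdot,y_k)$ is a fixed Boolean combination of $I^+\times\mathbb R$ and a bounded number of polynomial inequalities of degree at most $\max\{m,1\}$ in $d+1$ variables. The VC dimension of these subgraphs is therefore bounded in terms of $m$ and $d$ \cite[Section 2.6]{VW}. By (F4) with envelope $(1+B)\one_{I^+}$, we have $\E Z_{k,I}^2\lesssim a_k^2P_k(I^+)/n_k$. Summing over $I$ and using (B),
\[
\sum_I\E e_{k,I}\lesssim\ep^{q+1}+\frac{a_k^2}{n_k\eta}\lesssim\ep^{q+1}.
\]

\paragraph{Case (C).}
The envelope bound in \eqref{eq:moments} gives $\E Z_{k,I}\le2(1+B)a_kP_k(I^+)$. Hence $\sum_I\E e_{k,I}\lesssim a_k\lesssim\ep^{q+1}$.

\medskip
Taking expectations in \eqref{eq:decomp} gives $\E\,\cE(\hat f)\lesssim\ep^{q+1}\le\Psi$. \qed

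\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

In this section constants depend only on $\alpha,q,d,s$, and $\ep$ is no longer tied to a dyadic resolution. Put
\[
b=a_2,\qquad\ep=\frac{1-s}8\max\{\Psi_+,\Psi_-\}^{1/(q+1)}\le\frac18,\qquad\bl=\max\{\lambda,\ep^q\}.
\]
We say that we are in \emph{Case I} if $\Psi_+\ge\Psi_-$, and in \emph{Case II} otherwise. It suffices to prove a lower bound of order $\ep^{q+1}$.

We will construct the functions $u=sh_1$ and $v=\lambda+bh_-$. They define a law in the model provided that
\begin{equation}\label{eq:valid}
u\ge0,\qquad v\ge\lambda,\qquad\int u\,d\mu=s,\qquad\int(v-\lambda)\,d\mu=b .
\end{equation}
If $u=ve^g$, then $f_P=\tanh(g/2)$ and $dP_X=(u+v)\,d\mu$.

\subsection{Constructing the Log-Odds}

Let $\psi_0:\mathbb R^d\to[0,1]$ be smooth and radial about the center of $\X$. Take it equal to $1$ up to radius $1/8$ and to $0$ from radius $1/4$, with strictly negative radial derivative in between. Then $\mu\{|2\psi_0-1|\le t\}\le Ct$. Define $\psi$ by
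\[
2\psi-1=\sign(2\psi_0-1)\,|2\psi_0-1|^{1/\max\{1,q\}}.
\]
If $q\le1$, then $\psi=\psi_0$. If $q>1$, our hypothesis gives $\alpha\le1/q$. In both cases $\psi$ is $\alpha$-H\"older, and
\begin{equation}\label{eq:bump}
\mu\{x\in\X:|2\psi(x)-1|\le t\}\le Ct^q\qquad\text{for all }t>0 .
\end{equation}

Set
\[
\kappa=s/24,\qquad\rho=\kappa(\ep^q/\bl)^{1/d}\le\kappa,\qquad G=[0,\rho]^d,\qquad K=[0,2\kappa]^d .
\]
Since $\alpha q\le d$ and $\bl\le1$, we have $\rho\ge\kappa\ep^{1/\alpha}$. Divide each side of $G$ into $2\lceil\rho/(\kappa\ep^{1/\alpha})\rceil$ equal parts. This produces an even number $2M$ of cells of side $\xi\asymp\ep^{1/\alpha}$. Group them into pairs $(G_{j,0},G_{j,1})$, $j\le M$. Let $\psi_{j,i}$ be the copy of $\psi$ rescaled from $\X$ to $G_{j,i}$. For $0<z\le1/2$, let $\psi^z$ be the copy rescaled to $[1-z,1]^d$, which is disjoint from $K$.

Fix a smooth $\chi:\X\to[0,1]$ that equals $1$ on $[0,\kappa]^d$ and $0$ outside $K$. Put $g_0(x)=\ep+\sum_{i=1}^d(x_i-\rho)_+^\alpha$. For $\omega\in\{0,1\}^M$, define
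\[
g_\omega=-\chi g_0-\Theta(1-\chi)+2\Theta\psi^z+2\ep\sum_{j=1}^M\psi_{j,\omega_j},
\]
where $\Theta\ge d+1$ and $z$ are chosen below. Then $|g_\omega|\le\Theta$ everywhere, and
\begin{equation}\label{eq:zones}
|g_\omega|\le\ep\ \text{ on }G,\qquad g_\omega\le-g_0\ \text{ on }K\setminus G,\qquad g_\omega=\Theta(2\psi^z-1)\ \text{ on }\X\setminus K .
\end{equation}

\subsection{Constructing the Densities}

Let $\beta=\bl\min\{1,b/\ep^q\}$ and $\bar v=\lambda+\beta$. We have
\[
(1-s)\bl\le\bar v\le2\bl .
\]
The lower bound is clear if $\bl=\lambda$. Otherwise $\bar v=\lambda+\min\{\ep^q,b\}\ge\min\{\ep^q,1-s\}$, because $\lambda+b=1-s$.

On $G$, define
\[
(u,v)=(\bar ve^{g_\omega},\ \bar v)\quad\text{in Case I},\qquad(u,v)=(\bar v,\ \bar ve^{-g_\omega})\quad\text{in Case II}.
\]
In Case II we have $\ep^{q+1}\le(1-s)\ts/8=b/8$. Together with $\ep\le1/8$, this gives $|v-\bar v|\le2\ep\bar v\le4\ep\bl\le\beta/2$. So in both cases
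\begin{equation}\label{eq:onG}
\beta/2\le v-\lambda\le2\beta,\qquad\bar v/2\le u,v\le2\bar v\qquad\text{on }G .
\end{equation}
In particular $\int_G(v-\lambda)\,d\mu\le2\beta\rho^d\le2\kappa^db\le b/2$. Each pair of cells carries exactly one bump, so $\int_Gu\,d\mu$ and $\int_Gv\,d\mu$ do not depend on $\omega$.

On $K\setminus G$, let $v=\lambda$. On $\X\setminus K$, let $v=\lambda+b'$, with the constant $b'$ chosen so that $\int(v-\lambda)\,d\mu=b$. Then $b/2\le b'\le2b$, so $(1-s)/2\le v\le2$ on $\X\setminus K$. Outside $G$, put $u=ve^{g_\omega}$.

It remains to arrange $\int u\,d\mu=s$. By \eqref{eq:zones} and \eqref{eq:onG},
\[
\int_Ku\,d\mu\le4\bl\rho^d+(2\kappa)^d\le6\kappa=s/4,
\]
while
\[
\frac{1-s}2\,e^\Theta z^d\mu\{\psi=1\}\le\int_{\X\setminus K}u\,d\mu\le2e^{-\Theta}+2z^de^\Theta .
\]
Choose the constant $\Theta$ so large that $2e^{-\Theta}\le s/4$ and the left side exceeds $1$ at $z=1/2$. Then choose a constant $z_0\in(0,1/2)$ with $2z_0^de^\Theta\le s/4$. By continuity, some $z\in[z_0,1/2]$ gives $\int u\,d\mu=s$.

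Thus \eqref{eq:valid} holds, and we obtain laws $P_\omega$. Neither $b'$ nor $z$ depends on $\omega$, so all these laws agree outside $G$.

\subsection{Verifying the Assumptions}

\paragraph{Smoothness.}
The function $t\mapsto t_+^\alpha$ is $\alpha$-H\"older on $[-1,1]$. The bumps $\psi_{j,\omega_j}$ have supports separated by at least $\xi/2$, and $\ep\xi^{-\alpha}\asymp1$. Also $z\ge z_0$. Hence the H\"older norm of $g_\omega$ is bounded by a constant, and so is that of $f_{P_\omega}=\tanh(g_\omega/2)$.

\paragraph{Noise condition.}
Since $|g_\omega|\le\Theta$, we have $|f_{P_\omega}|\ge c|g_\omega|$. It is therefore enough to show that $\{|g_\omega|\le t\}$ has probability $O(t^q)$ for $0<t\le1$. We treat the three regions in turn.
\begin{itemize}
\item On $G$, the density $u+v$ is $O(\bl)$. On each cell, $g_\omega$ equals $-\ep$ or $\ep(2\psi_{j,i}-1)$. By \eqref{eq:bump}, the probability is at most $C\bl\rho^d(t/\ep)^q\lesssim t^q$.
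\item On $K\setminus G$, the density is at most $2\lambda$. By \eqref{eq:zones}, the set is empty if $t<\ep$, and otherwise lies in $[0,\rho+t^{1/\alpha}]^d$. In the latter case its probability is at most $C\lambda(\rho^d+t^{d/\alpha})\lesssim\ep^q+t^{d/\alpha}\lesssim t^q$, using $\alpha q\le d$.
\item On $\X\setminus K$, the density is bounded and the set lies in $[1-z,1]^d$. Apply \eqref{eq:bump}.
\end{itemize}
So every $P_\omega$ belongs to $\cP$ once $r$ and $c_0$ exceed a constant.

\subsection{Bounding the Risk from Below}

Let $\omega$ and $\omega'$ differ only in coordinate $j$. The corresponding densities differ only on two cells. Let $\mathrm{KL}$ be the divergence between the two laws of the full data.

In Case I, only the law of the normal sample changes. Bounding $\mathrm{KL}$ by $\chi^2$ and using \eqref{eq:onG},
\[
\mathrm{KL}\lesssim n\bl\ep^2\xi^d\asymp\max\{n\lambda\ep^{2+d/\alpha},\ n\ep^{q+2+d/\alpha}\}\le1 .
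\]
The last step uses $\ep^{q+1}\le\Psi_+$.

In Case II, only the law of the known anomalies changes. On the two cells, their density $(v-\lambda)/b$ is at least $\beta/(2b)$ and changes by $O(\bl\ep/b)$. Since $\bl\max\{b,\ep^q\}\le\max\{\lambda b,\ep^q\}$,
\[
\mathrm{KL}\lesssim\frac{n^-\bl^2\ep^2\xi^d}{b\beta}
=\frac{n^-\bl\max\{b,\ep^q\}\,\ep^2\xi^d}{b^2}
\lesssim\max\Big\{\frac{n^-\lambda\ep^{2+d/\alpha}}b,\ \frac{n^-\ep^{q+2+d/\alpha}}{b^2}\Big\}\lesssim1 .
\]
The last step uses $\ep^{q+1}\le\Psi_-$.

Let $U_j=\{\psi_{j,1}=1\}$, a ball of volume $c\xi^d$. On $U_j$ we have $g_\omega=(2\omega_j-1)\ep$, and so
\[
|f_{P_\omega}|\,dP_X=|u-v|\,d\mu\ge c\bl\ep\,d\mu .
\]
For any estimator $\tilde f$ and any $x\in U_j$, the value $\sign\tilde f(x)$ is a test between $\omega$ and $\omega'$. By (F5), its two error probabilities sum to at least a constant. Integrate over $U_j$, sum over $j$ and average over $\omega$. This gives
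\[
2^{-M}\sum_\omega\E_\omega\,\cE(\tilde f)\ge cM\xi^d\bl\ep=\frac c2\,\rho^d\bl\ep=\frac c2\,\kappa^d\ep^{q+1}\asymp\Psi ,
\]
which proves the theorem. \qed

\end{document}
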